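# THE OPTIMAL ERROR EXPONENT FOR SELECTING A ROOT ACTION BY TREE SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A planner has $T$ simulations in a tree with $L$ noisy leaves, and the largest subtree of the root holds $m$ of them. The best root action leads by an unknown gap $\Delta$. The best exponential rate that can be guaranteed for the probability of a wrong recommendation is shown to be $\exp\{-T\Delta^2/(2\sigma^2W^*)\}$, where

$$W^*=L+2\sqrt m+\log(L/m)+O(1)$$

and the last term lies between $-2$ and $17$ on every tree. When the root has two actions, $W^*$ is determined exactly. An anytime planner attains the optimal exponent up to a factor $1-O(L^{-1/4})$.

## FIELD

This paper concerns Monte Carlo planning, and specifically the speed at which simulation can identify an optimal action.

## BACKGROUND

Monte Carlo Tree Search chooses an action by simulating its possible continuations. The error guarantee of the UCT algorithm is polynomial in the number $t$ of simulations [2]. Xiao and Huang [1] proposed Maximum Entropy for Tree Search (MENTS). For a sufficiently small temperature, their main theorem (Theorem 5) states that

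$$\mathbb P(a_t\ne a^*)\le Ct\exp\{-t/(\log t)^3\}$$

for large $t$. Bounds of the form $Ce^{-kt}$ have been given for BRUE [3] and for Boltzmann searches, including MENTS [4]. A recent fixed-budget analysis of depth-two max–min trees gives instance-dependent exponents, with logarithmic and constant factors left open [5].

These results do not identify the best possible $k$. The present paper addresses that question in the model of [1], using new planners in place of MENTS.

## SUMMARY

Theorem 1 limits the exponent of every planner on every tree. Theorem 2 attains this limit exactly when the root has two actions, which covers binary trees of any depth and shape. Theorem 3 treats all trees, and matches the limit to within an absolute additive constant in $W^*$. Theorem 4 removes the need to know the budget. None of the planners uses $\Delta$, the noise level, or a temperature.

## DETAILED DESCRIPTION

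As in [1], transitions and edge rewards are deterministic and leaf evaluations are subgaussian. The tree is finite and has at least two root actions. A simulation, or *pull*, follows a path to a leaf $\ell$ and observes its return. Returns are independent. Those of $\ell$ are identically distributed and $\sigma^2$-subgaussian with mean $\mu_\ell$. A rollout from an interior node is a randomized choice of leaf, so the model covers rollouts. Write $\hat\mu_\ell(n)$ for the average of the first $n$ returns of $\ell$.

Identify each root action $g$ with the set of leaves below it, called its *branch*. There are $L$ leaves, and the largest branch has $m$. The value of $g$ is $Q^*(g)=\max_{\ell\in g}\mu_\ell$. We assume that the best action $a^*$ has a positive gap,

$$\Delta=Q^*(a^*)-\max_{g\ne a^*}Q^*(g)>0.$$

No gap is assumed below the root.

A planner with budget $T$ makes at most $T$ pulls and recommends $a_T$. Call $W$ *attainable* for the tree if some planner satisfies, on every instance,

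$$\liminf_{T\to\infty}-\frac1T\log\mathbb P(a_T\ne a^*)\ \ge\ \frac{\Delta^2}{2\sigma^2W}.\tag{1}$$

Let $W^*$ be the infimum of the attainable values. For comparison, uniform sampling of the leaves attains $2L$. Define

$$\Lambda=L+2\sqrt m+\log\frac Lm,\qquad \varphi(x)=\frac{x}{x-1}\quad(x>1).$$

For a tree with two root actions, also define

$$W_2=L+\min_{\beta>0}\left\{\beta+\frac m\beta+\frac{L-m-1}{m-1+\beta}\right\}.\tag{2}$$

**Theorem 1:**

*Suppose that a possibly randomized planner, which may know $T$ and $\sigma$, satisfies (1) on all Gaussian instances with variance $\sigma^2$ and means in $[0,1]$. Then $W\ge\Lambda-\log4$. If the root has two actions, then $W\ge W_2$.*

The proof places the leaves at widely separated scales. One change of measure forces the planner to sample the losing branches. A second reverses the winner just as this work is completed, which forces the planner to sample the remaining branch as well.

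**Greedy pulls:**

Both planners below eliminate leaves and then finish greedily. When elimination ends, every leaf, active or not, receives an *index* equal to its current average. After each further pull of a leaf, its index becomes the minimum of the old index and the new average. A *greedy pull in $S$* is a pull of a leaf with the largest index in $S$. Ties are broken arbitrarily throughout.

**Paired Elimination:**

Suppose the branches are $A$ and $B$, with $|A|\le|B|=m$. Let $\beta_0$ be the minimizer in (2), and set

$$\alpha_0=\frac m{\beta_0}+\frac{|A|-1}{m-1+\beta_0},\qquad M_A^0=|A|+\alpha_0,\qquad M_B^0=m+\beta_0.$$

Then $M_A^0+M_B^0=W_2$. These numbers are the budgets of the two branches, in units of a scale $q>0$. The quota of a leaf depends on the budget left in the opposite branch.

1. Activate all leaves. Set $\theta=-\infty$, $M_A=M_A^0$ and $M_B=M_B^0$.
2. While both branches have an active leaf, perform the following *stage*.
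   - Set $w_A=\varphi(M_B)$ and $w_B=\varphi(\min\{M_A,M_B^0\})$.
   - Pull active leaves, one pull at a time, until each active leaf of each branch $g$ has $\lceil qw_g\rceil$ pulls. *Interrupt* this as soon as an active leaf has average below $\theta$.
   - Deactivate an active leaf with the lowest average. If its branch is $g$, subtract $w_g$ from $M_g$.
   - If there was no interruption, set $\theta$ to the average of that leaf.
3. Make greedy pulls in each branch $g$ until it has received $\lceil qM_g^0\rceil+|g|$ pulls in total.
4. Recommend a branch containing a leaf of largest index.

If $|A|=|B|$, the two quotas of the first stage coincide, by (7) below. In that case the name $A$ is given to the branch of the first deactivated leaf.

**Theorem 2:**

*Let the root have two actions, and let $T>2L+2$. Paired Elimination with $q=(T-2L-2)/W_2$ makes at most $T$ pulls and satisfies*

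$$\mathbb P(a_T\ne a^*)\le\binom{T+L}{L}\exp\left\{-\frac{(T-2L-2)\Delta^2}{2\sigma^2W_2}\right\}.$$

*Consequently $W^*=W_2$.*

For example, the complete binary tree of depth two has $W^*\approx7.232$.

**Branch Elimination:**

Now allow any number of root actions. To *fill a leaf to $\rho$* is to pull it until it has at least $\lceil q(1+1/\rho)\rceil+1$ pulls. A *round* with parameters $(\rho_g)$ fills every active leaf of each branch $g$ to $\rho_g$. It then deactivates an active leaf with the lowest average.

1. Activate all leaves. Let $\kappa$ denote the current largest number of active leaves in one branch, and let $j$ denote the current number of active leaves minus $\kappa$. While $j\ge\sqrt\kappa$, perform a round in which $\rho_g$ is the number of active leaves outside $g$.
2. Fix a branch $G$ with $\kappa$ active leaves, and fix $y=\sqrt\kappa$. From now on, $\kappa$ and $j$ count the active leaves inside and outside $G$. While $j\ge1$ and $\kappa>j^2/8$, perform a round with $\rho_G=y$ and $\rho_g=\kappa$ for $g\ne G$.
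3. Fill the surviving leaves to $j/4$ if $j\ge1$, and to $y$ if $j=0$. This ends elimination.
4. Make $\lceil q(y-j)\rceil$ greedy pulls in the complement of $G$.
5. Make $\lceil 2q(1+j/4)\rceil$ greedy pulls in the set of all leaves. Recommend a branch that receives the most pulls in this step.

Step 4 is well defined because $j<y$ once step 1 has ended.

**Theorem 3:**

*For every tree and every $T>2L+2$, Branch Elimination with $q=(T-2L-2)/(\Lambda+17)$ makes at most $T$ pulls and satisfies*

$$\mathbb P(a_T\ne a^*)\le\binom{T+L}{L}\exp\left\{-\frac{(T-2L-2)\Delta^2}{2\sigma^2(\Lambda+17)}\right\}.$$

*Consequently $\Lambda-\log4\le W^*\le\Lambda+17$.*

For the complete $K$-ary tree of depth $D$, this gives

$$W^*=K^D+2K^{(D-1)/2}+\log K+O(1),$$

uniformly in $K$ and $D$.

The polynomial factor can be reduced at a small cost in the exponent. For each integer $r\ge1$, the error probabilities in Theorems 2 and 3 are also at most

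$$T(LT)^r\exp\left\{-\frac r{r+1}\cdot\frac{q\Delta^2}{2\sigma^2}\right\}.\tag{3}$$

MENTS may be stopped at any time. The next result has this property too.

**Theorem 4:**

*Let $W=\Lambda+17$, or let $W=W_2$ if the root has two actions. Put*

$$W'=\left(\sqrt W+\sqrt{W-L}\right)^2=L+O(L^{3/4}).$$

*There is a planner that knows only the shape of the tree and whose recommendation after $t$ pulls satisfies*

$$\mathbb P(a_t\ne a^*)\le Ct^{C}\exp\left\{-\frac{t\Delta^2}{2\sigma^2W'}\right\}\qquad(t\ge1),$$

*with $C$ independent of $t$. By Theorem 1, this exponent is optimal up to a factor $1-O(L^{-1/4})$.*

**Relation to earlier work:**

The closest sharp analyses concern bandits, which are the case $m=1$. Komiyama, Tsuchiya and Honda [9] express the minimax bandit exponent as a limit of optimization problems over allocation functions. Imbens, Qin and Wager [8] bound the exponent of batched elimination in terms of the smallest gap. Optimizing the schedule in their bound gives $W=L+\log L+O(1)$, so the Gaussian upper bound for $m=1$ is essentially theirs. Khair and Komiyama [10] find the best schedule within the Successive Rejects class for a different complexity measure.

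Applied to the leaves of a tree, such best-arm guarantees involve the gap between the two best leaves. That gap may vanish while $\Delta$ is large. Fixed-confidence tree search, a different objective, is studied in [15, 16].

Several ingredients are borrowed. Deactivating the lowest leaf comes from Successive Rejects [6], and comparing it jointly with all survivors follows [7, 8]. Greedy sampling after exploration, analyzed through running minima, follows Li, Fan and Hong [13]. The term $2\sqrt m$ reflects the classical square-root rule for comparing $m$ treatments with one control [14]. The lower bound builds on the multi-scale alternatives of [11, 12] and the time-varying changes of measure of [9].

**Scope:**

Optimality here means the best constant in (1) over all instances. Bounds that use every leaf gap can be better on instances where most leaves are far from optimal. The exact $W^*$ for three or more root actions is not determined here, nor are the lower-order terms for anytime planners. Stochastic transitions are not treated.

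## REFERENCES

[1] C. Xiao and R. Huang. System and method for tree-based machine learning. U.S. Patent 11,593,693 B2, 2023. See also C. Xiao, R. Huang, J. Mei, D. Schuurmans and M. Müller, Maximum entropy Monte-Carlo planning, *NeurIPS*, 2019.

[2] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[3] Z. Feldman and C. Domshlak. Simple regret optimization in online planning for Markov decision processes. *JAIR*, 51, 2014.

[4] M. Painter, M. Baioumy, N. Hawes and B. Lacerda. Monte Carlo tree search with Boltzmann exploration. *NeurIPS*, 2023.

[5] Y. Li, T. Nguyen and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

[6] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[7] P.-A. Wang, R.-C. Tzeng and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*, 2023.

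[8] G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.

[9] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

[10] M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

[11] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[12] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[13] Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*, doi:10.1287/mnsc.2023.00694.

[14] C. W. Dunnett. A multiple comparison procedure for comparing several treatments with a control. *JASA*, 50, 1955.

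[15] E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.

[16] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

## A. Proofs for the Lower Bound

Let $h(u,v)=uv/(u+v)$, with $h(0,0)=0$. This function is homogeneous of degree one, and it is nondecreasing and 1-Lipschitz in each argument. The inequality $h(u,v)\ge1$ holds exactly when $v>1$ and $u\ge\varphi(v)$. For $u+v>0$,

$$ux^2+v(1-x)^2=h(u,v)+(u+v)\left(x-\frac v{u+v}\right)^2.\tag{4}$$

The following is a standard change of measure.

**Lemma 1**

*Let $\ell_t$ be the leaf pulled at time $t$. Under a law $\mathbb Q_T$, suppose its return is conditionally $\mathcal N(b_t,\sigma^2)$, where $b_t$ is determined by the past and $\ell_t$ and is bounded uniformly in $t$ and $T$. For a fixed Gaussian instance $\nu$, put*

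$$D_\nu=\frac1{2\sigma^2}\sum_{t\le T}(b_t-\nu_{\ell_t})^2.$$

*If events $E_T$ satisfy $\liminf -T^{-1}\log\mathbb P_\nu(E_T)>\gamma$, then $\mathbb Q_T(E_T\cap\{D_\nu\le\gamma T\})\to0$.*

*Proof:* Let $X_t$ be the return at time $t$. The log-likelihood ratio of $\mathbb Q_T$ to $\mathbb P_\nu$ is

$$D_\nu+\sigma^{-2}\sum_{t\le T}(b_t-\nu_{\ell_t})(X_t-b_t).$$

Under $\mathbb Q_T$ the second term is a martingale with variance $O(T)$. By Chebyshev's inequality it exceeds $T^{2/3}$ with probability $O(T^{-1/3})$. The probability in question is therefore at most $e^{\gamma T+T^{2/3}}\mathbb P_\nu(E_T)+O(T^{-1/3})$, which tends to zero. ∎

### A.1 Proof of Theorem 1

We may assume that the planner makes exactly $T$ pulls.

**The instances.** Choose a largest branch $B$ and another branch $A$. Number the leaves as follows:

- leaf $1$ belongs to $A$;
- leaves $2,\dots,m+1$ form $B$;
- leaves $m+2,\dots,M$ are the other leaves outside $A$;
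- leaves $M+1,\dots,L$ are the other leaves of $A$.

The last two ranges may be empty. For $k\ge2$, let $B_k$ consist of the leaves $p<k$ whose branch differs from that of $k$. It contains leaf $1$ or leaf $2$, so it is nonempty.

Put $c=1/W$. Fix an integer $R\ge2$ with $c'=c-7/R>0$, and take $T\ge R$. The base instance has means $\lambda_p=-R^{2p}$. Its best action is $A$.

For $k\ge2$ and $x\in\{0,1/R,\dots,1\}$, put $s_k=R^{2k+1}$ and

$$\nu^{k,x}_p=\begin{cases}xs_k,&p=k,\\ -(1-x)s_k,&p\in B_k,\\ \lambda_p,&\text{otherwise.}\end{cases}$$

Since $\lambda_p<-s_k$ for $p>k$, the branch of $k$ is optimal in $\nu^{k,x}$, with gap exactly $s_k$.

This family is finite, so a common map $\mu\mapsto\frac12+\epsilon\mu$ places all its means in $[0,1]$. The map multiplies every squared gap and every $D_\nu$ by $\epsilon^2$. It therefore affects none of the comparisons below, and we omit it from the notation.

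**The cost of an alternative.** Let $N_p(t)$ count the pulls of $p$ up to time $t$, and set

$$H_k(t)=h\Big(N_k(t),\sum_{p\in B_k}N_p(t)\Big).$$

Suppose that, up to time $t$, each leaf $p>k$ has mean $\lambda_p$ and each leaf $p\le k$ has mean of absolute value at most $s_k/R$. In units of $s_k^2$, the squared difference from $\nu^{k,x}$ is then at most:

- $x^2+3/R$ at leaf $k$;
- $(1-x)^2+3/R$ on $B_k$;
- $4/R^2$ elsewhere.

By (4), some grid point $x$, determined by the counts at time $t$, satisfies

$$\sum_{i\le t}(b_i-\nu^{k,x}_{\ell_i})^2\le s_k^2\big(H_k(t)+5T/R\big).\tag{5}$$

If $H_k(t)\le c'T+1$, the right side is at most $s_k^2(c-1/R)T$. By (1), errors under $\nu^{k,x}$ have exponent at least $cs_k^2/(2\sigma^2)$. Lemma 1 thus applies to these errors with $\gamma=(c-1/R)s_k^2/(2\sigma^2)$. Each use below includes a union over the finitely many pairs $(k,x)$.

**Leaves outside $A$.** Under $\lambda$, the planner recommends $A$ with probability tending to one. This recommendation is an error under $\nu^{k,x}$ for $2\le k\le M$. Hence (5) and Lemma 1 give $\mathbb P_\lambda(H_k(T)<c'T)\to0$ for these $k$.

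Let $\tau$ be the first time at which $H_k(t)\ge c'T$ for all $2\le k\le M$. We have shown that $\mathbb P_\lambda(\tau\le T)\to1$. At time $\tau$, some index $\hat k\le M$ has just crossed the threshold, so $H_{\hat k}(\tau)\le c'T+1$. Let $\hat x$ be its grid point in (5) at time $\tau$.

**Reversing the winner.** Let $\mathbb Q_T$ generate returns from $\lambda$ through time $\tau$, and from $\nu^{\hat k,\hat x}$ afterwards. Then $\mathbb Q_T(\tau\le T)\to1$.

On the event $\{\tau\le T,\ (\hat k,\hat x)=(k,x)\}$, the sum defining $D_{\nu^{k,x}}$ receives no contribution after $\tau$. Applying (5) at time $\tau$ and Lemma 1 gives $\mathbb Q_T(a_T=A)\to0$.

**Leaves inside $A$.** Let $k>M$. The hypothesis of (5) holds for $k$ throughout the run under $\mathbb Q_T$, because the switch changes only leaves numbered at most $M$, and $s_M\le s_k/R$. Under $\nu^{k,x}$, the event $a_T\ne A$ is an error. Lemma 1 therefore gives $\mathbb Q_T(H_k(T)<c'T)\to0$.

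Each $H_k$ is nondecreasing in time. So, for large $T$, some outcome has $H_k(T)\ge c'T$ for every $k\ge2$. For that outcome put $v_p=N_p(T)/(c'T)$ and $v(S)=\sum_{p\in S}v_p$. Then

$$\sum_pv_p=\frac1{c'},\qquad v(B_k)>1,\qquad v_k\ge\varphi(v(B_k))\quad(k\ge2).\tag{6}$$

**Solving the constraints.** Every $k\in B$ has $B_k=\{1\}$. Thus $\beta:=v(B)-m\ge m/(v_1-1)>0$, which gives $v_1\ge1+m/\beta$.

If the root has two actions, every $k>m+1$ has $B_k=B$. Hence

$$\frac1{c'}\ge1+\frac m\beta+m+\beta+(L-m-1)\Big(1+\frac1{m-1+\beta}\Big)\ge W_2.$$

For a general tree, let $S_k=v_1+\dots+v_k$. We have $S_{m+1}\ge1+m/\beta+m+\beta\ge(1+\sqrt m)^2$. For $k>m+1$, (6) gives $S_k\ge S_{k-1}+\varphi(S_{k-1})$.

Define $t_{m+1}=(1+\sqrt m)^2$ and $t_k=t_{k-1}+\varphi(t_{k-1})$. The map $x\mapsto x+\varphi(x)=x^2/(x-1)$ is increasing on $[2,\infty)$, so $S_k\ge t_k$. Moreover,

$$t_k-t_{k-1}=\frac{t_k}{t_{k-1}}\ge1+\log\frac{t_k}{t_{k-1}}.$$

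Summing, and using $t_L\ge L$ and $t_{m+1}\le4m$, gives

$$\frac1{c'}\ge t_L\ge L+2\sqrt m+\log\frac{t_L}{t_{m+1}}\ge\Lambda-\log4.$$

Letting $R\to\infty$ proves both claims. ∎

## B. Proofs for the Planners

A *witness against* a leaf $\ell$ consists of a count $n$, a nonempty set $P$ of leaves outside the branch of $\ell$, and counts $u_p\ge q$ for $p\in P$. With $U=\sum_pu_p$, these must satisfy

$$n+U\le T,\qquad h(n,U)\ge q,\qquad \hat\mu_p(u_p)\ge\hat\mu_\ell(n)\quad(p\in P).$$

The averages need not have been current at the same time.

**Lemma 2**

*Fix a leaf $\ell^*$ of largest mean. The probability that a witness against $\ell^*$ exists is at most $\binom{T+L}{L}e^{-q\Delta^2/(2\sigma^2)}$, and is also at most (3).*

*Proof:* Fix $P$ and the counts. The variable

$$Z=\frac1U\sum_{p\in P}u_p\hat\mu_p(u_p)-\hat\mu_{\ell^*}(n)$$

has mean at most $-\Delta$. It is subgaussian with variance proxy $\sigma^2(1/n+1/U)=\sigma^2/h(n,U)$. A witness with these counts implies $Z\ge0$, which has probability at most $\exp\{-h(n,U)\Delta^2/(2\sigma^2)\}$. There are at most $\binom{T+L}L$ count vectors, which proves the first bound.

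For the second, note that $n\ge h(n,U)\ge q$. If $|P|>r$, keep any $r$ of its leaves. The reduced counts satisfy $h(n,U)\ge h(q,rq)=qr/(r+1)$. There are at most $T(LT)^r$ choices with $|P|\le r$, and (3) follows. ∎

For each planner it now suffices to check the budget and to find a witness against every leaf outside the recommended branch. We use two immediate properties of indices.

**(G1)** The final index of a leaf equals $\hat\mu_\ell(n)$ for some $n$ at least its count at the end of elimination. It is at most the average of the leaf at the end of elimination.

**(G2)** Just before a greedy pull in $S$, the average of the pulled leaf is at least every index held by a leaf of $S$ at that time or later.

### B.1 Proof of Theorem 2

The first-order condition in (2) is

$$1=\frac m{\beta_0^2}+\frac{|A|-1}{(m-1+\beta_0)^2}.$$

It gives $\beta_0^2\ge m$. Multiplying it by $\beta_0$ gives $\beta_0\le\alpha_0$. Also $m/\beta_0\le\beta_0$ and $|A|-1<m-1+\beta_0$. Together,

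$$\sqrt m\le\beta_0\le\alpha_0<\beta_0+1.\tag{7}$$

The key point is that the two budgets suffice for every order of deactivation.

**Lemma 3**

*At the start of each stage, and for each branch $g$, we have $M_g>1$, and $M_g$ is at least $w_g$ times the number of active leaves of $g$.*

*Proof:* Suppose $A$ has $i+1$ active leaves and $B$ has $j+1$. Put

$$x=M_A-1,\qquad y=M_B-1,\qquad\alpha=x-i,\qquad\beta=y-j.$$

Consider the condition

$$\alpha,\beta>0,\qquad\Phi:=\alpha\beta+\frac{ij}{\max\{x,y\}}\ge i+j+1.\tag{8}$$

We first treat stages in which $M_A\le M_B^0$. In these, $w_A=1+1/y$ and $w_B=1+1/x$, so the rules are symmetric in the two branches.

*Condition (8) implies the claim.* Since $x>i$, the fraction in (8) is at most $j$. Thus $\alpha\beta\ge i+1$, and $\alpha\ge(i+1)/y$ because $\beta\le y$. Therefore $M_A=i+1+\alpha\ge(i+1)w_A$. The argument for $B$ is symmetric.

*Condition (8) is preserved.* By symmetry, suppose a leaf of $A$ is deactivated and another stage follows, so that $i\ge1$. Then $i'=i-1$, $\alpha'=\alpha-1/y$ and $x'<x$. Hence

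$$\Phi'\ge\Phi-\frac\beta y-\frac j{\max\{x,y\}}\ge\Phi-\frac{\beta+j}y=\Phi-1.$$

The fraction in $\Phi'$ is at most $i-1$, since $y>j$. So $\alpha'\beta\ge j+1$, and $\alpha'>0$.

*Initialization.* At the first stage, the definition of $\alpha_0$ gives

$$\alpha\beta+\frac{ij}y=m+\frac{i(\beta+j)}y=i+j+1.\tag{9}$$

If $|A|<m$, then (7) gives $M_A^0<M_B^0$. Thus $x\le y$, and (9) yields (8).

If $|A|=m$, both first-stage quotas equal $1+1/y$. The claim holds at that stage because $m/y\le m/\beta_0\le\beta_0\le\alpha_0$. If $m=1$, there are no further stages. Otherwise a leaf of $A$ is deactivated, and both sides of (9) decrease by exactly one. Now $\alpha'=m/\beta_0+(m-2)/y>0$, and $M_A<M_A^0-1<M_B^0$ by (7). So (8) holds at the second stage, and all later stages have $M_A\le M_B^0$. ∎

**Budget.** The quotas never decrease. A leaf deactivated with quota $w_g$ therefore has at most $qw_g+1$ pulls at that time, and $w_g$ is subtracted from $M_g$. By Lemma 3, the remaining budget always covers the active leaves. Thus step 2 spends at most $qM_g^0+|g|$ pulls on $g$, and step 3 is well defined. The total is at most $qW_2+L+2\le T$.

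**Witnesses.** Call a stage *complete* if it is not interrupted. The first stage is complete. By induction over the stages:

- $\theta$ never decreases;
- every pull after the first stage in step 2 is made at a leaf whose average is at least the current $\theta$;
- a deactivated leaf has average at most the value of $\theta$ at the end of its stage.

Let $g'$ be the recommended branch and $g$ the other. Let $z_{g'}\ge z_g$ be their largest final indices. One of the branches has been entirely deactivated, so $z_g$ is at most the final value of $\theta$.

Fix $\ell\in g$, and consider the last complete stage in which $\ell$ was active. Let $\bar M$ be the value of $M_{g'}$ at its start, and $\bar\theta$ the value of $\theta$ at its end. Put $z=\min\{\bar\theta,z_g\}$.

If $\ell$ was deactivated, its average then was at most $\bar\theta$. If it was not, then $\bar\theta$ is the final value of $\theta$ and $z=z_g$. In both cases the final index of $\ell$ is at most $z$. By (G1), $\hat\mu_\ell(n)\le z$ for some $n\ge q\varphi(\bar M)$.

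For $p\in g'$ with final count $N_p$, define $u_p$ as follows.

- If $p$ was pulled after the chosen stage, set $u_p=N_p-1$. Its last pull was made at an average of at least $\bar\theta$ or, by (G2), at least $z_{g'}$.
- If $p$ was active in the chosen stage and was not pulled later, set $u_p=N_p$. Its average is at least $\bar\theta$.
- Otherwise omit $p$. Such a leaf was deactivated earlier, and $N_p$ is at most one plus $q$ times the amount subtracted for it.

Every retained leaf has $u_p\ge q$ and $\hat\mu_p(u_p)\ge z$. The amounts subtracted from $M_{g'}$ before the chosen stage total $M_{g'}^0-\bar M$. Therefore

$$U\ge\big(qM_{g'}^0+|g'|\big)-q\big(M_{g'}^0-\bar M\big)-|g'|=q\bar M.$$

So $h(n,U)\ge q\,h(\varphi(\bar M),\bar M)=q$, and this is a witness against $\ell$. Lemma 2 gives the error bound. Theorem 1 then gives $W^*=W_2$. ∎

### B.2 Proof of Theorem 3

**Budget.** Define the *charge* of a leaf as the largest $1/\rho$ over the values $\rho$ to which it was filled. Steps 1–3 use at most $q(L+\text{total charge})+2L$ pulls.

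First consider the leaves deactivated in step 1. There each $\rho_g$ is nonincreasing, so the charge of a leaf is set by its last round. Each round lowers exactly one of $\kappa$ and $j$ by one. Define

$$\Psi(\kappa,j)=\sum_{i=1}^j\frac1{\max\{i,\kappa\}}.$$

Suppose a round lowers $j$. Then some branch other than that of the deactivated leaf has $\kappa$ active leaves. The charge is therefore at most $1/\max\{j,\kappa\}$, which equals the decrease of $\Psi$.

Suppose a round lowers $\kappa$. Then $\kappa\ge2$ and the charge is $1/j$. Put $x=\min\{j,\kappa\}\in[\sqrt\kappa,\kappa]$. The charge plus the increase of $\Psi$ equals

$$\frac1j+\frac{\min\{j,\kappa-1\}}{\kappa(\kappa-1)}\le\frac1x+\frac{x+1}{\kappa^2}\le\kappa^{-1/2}+\kappa^{-3/2}+\kappa^{-2}.$$

The last inequality follows from convexity in $x$ by checking both endpoints, using $2/\kappa\le\kappa^{-1/2}+\kappa^{-3/2}$.

Rounds of the second kind occur once for each $\kappa=m,\dots,y^2+1$. Also $\Psi\ge0$ and $\Psi(m,L-m)\le1+\log(L/m)$. Bounding the sums by integrals, the leaves deactivated in step 1 have total charge at most

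$$2\sqrt m-2y+\log(L/m)+4.\tag{10}$$

At most $y^2+y$ leaves enter step 2. Allot $1/y$ to each, for a total of at most $y+1$. This covers all their fillings in step 1, where $\rho_g\ge j\ge\sqrt\kappa\ge y$. It also covers all later fillings to $y$.

A leaf outside $G$ that is deactivated in step 2 needs a further charge of at most $1/\kappa\le\min\{1,8/j^2\}$. These leaves are deactivated at distinct values of $j$. Their further charges sum to at most $2+8\sum_{j\ge3}j^{-2}\le6$.

From here on, let $j$ denote its final value. If $j\ge1$, there are at most $j^2/8+j$ survivors. Allot a further $4/j$ to each, for a total of at most $j/2+4$. This covers step 3. It also covers their fillings to $\kappa$ in step 2, since $\min\{1,8/j^2\}\le4/j$. If $j=0$, no further charge is needed.

Steps 4 and 5 use at most $q(y-j/2+2)+2$ pulls. Adding the contributions,

$$\big(2\sqrt m-2y+\log(L/m)+4\big)+(y+1)+6+(j/2+4)+(y-j/2+2)=\Lambda-L+17.$$

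The planner therefore makes at most $q(\Lambda+17)+2L+2=T$ pulls.

**Witnesses.** Let $\bar z$ be the largest final index, and let $g$ be a branch that is not recommended. Call a pull *useful* if it is made outside $g$ in step 5, or if $g=G$ and it is made in step 4.

Every useful pull is made at an average of at least $\bar z$. For step 5 this is (G2). If $g=G$, then some pull of step 5 went to a leaf outside $G$. That leaf then held the largest index, which was at least $\bar z$. So (G2) gives the claim for step 4 as well.

Fix $\ell\in g$, and let $\rho$ be the last value to which it was filled. If $\ell$ was deactivated, let $z$ be the minimum of $\bar z$ and its average at that time. Let $J$ be the number of leaves outside $g$ that were then active. If $\ell$ survived, put $z=\bar z$ and $J=0$. By (G1), $\hat\mu_\ell(n)\le z$ for some $n\ge q(1+1/\rho)$.

Suppose a leaf $p\notin g$ received $f_p\ge1$ useful pulls. Let $u_p$ be its count just before the last of them. It had at least $q+1$ pulls after step 3, so $u_p\ge q+f_p$. For each remaining leaf counted by $J$, let $u_p\ge q$ be its count when $\ell$ was deactivated. All these leaves satisfy $\hat\mu_p(u_p)\ge z$. If $F$ is the number of useful pulls, then

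$$U\ge qJ+F.$$

At least half the pulls of step 5 lie outside $g$, so $F\ge q(1+j/4)$. If $g=G$, we also have $F\ge q(1+y-j)$. There are three cases.

- The leaf was deactivated in step 1, or it was deactivated in step 2 and $g\ne G$. Then $J\ge\rho$ and $F\ge q$.
- The leaf lies in $G$, and it was deactivated in step 2 or survived with $j=0$. Then $\rho=y$, $J\ge j$ and $F\ge q(1+y-j)$.
- The leaf survived with $j\ge1$. Then $\rho=j/4$ and $F\ge q(1+\rho)$.

In each case $U\ge q(1+\rho)$. Thus $h(n,U)\ge q\,h(1+1/\rho,1+\rho)=q$, and there is a witness against $\ell$. Lemma 2 and Theorem 1 complete the proof. ∎

### B.3 Proof of Theorem 4

Put $E=W-L>0$ and $\gamma=1+\sqrt{E/W}$. Run the appropriate planner successively at the scales $q_i=\gamma^i$, for $i=0,1,\dots$. Store all returns. Each run reads the returns of a leaf from the beginning, and makes a new pull only when the stored returns are exhausted. Each run then has the same law as a separate execution. At any time, recommend the output of the last completed run, or an arbitrary action if there is none.

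Let $N_\ell^{(i)}$ be the number of returns of $\ell$ read by run $i$. The budget proofs give

$$N_\ell^{(i)}\ge q_i,\qquad\sum_\ell\big(N_\ell^{(i)}-q_i\big)\le q_iE+2L+2.$$

The number of actual pulls through run $k$ is therefore

$$\sum_\ell\max_{i\le k}N_\ell^{(i)}\le Lq_k+\sum_{i\le k}(q_iE+2L+2)\le q_k\Big(L+\frac{\gamma E}{\gamma-1}\Big)+(k+1)(2L+2).$$

The choice of $\gamma$ gives

$$\gamma\Big(L+\frac{\gamma E}{\gamma-1}\Big)=W+E+2\sqrt{WE}=W'.$$

For large $t$, let $I$ be the last run completed after $t$ pulls. Then $q_I\le t$, so $I=O(\log t)$. Run $I+1$ is unfinished, so $t\le q_IW'+O(\log t)$. The implied constants are deterministic.

An error at time $t$ thus requires an error in one of the $O(\log t)$ runs satisfying

$$\frac{t-O(\log t)}{W'}\le q_i\le t.$$

Each such run reads $O(t)$ returns. By Lemma 2, it errs with probability at most $O(t^L)\exp\{-q_i\Delta^2/(2\sigma^2)\}$. A union bound proves the claim for large $t$, and enlarging $C$ covers the remaining values.

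Finally, $W_2=W^*\le\Lambda+17$ when the root has two actions. In both cases, therefore, $E\le2\sqrt m+\log(L/m)+17=O(\sqrt L)$, which gives $W'=L+O(L^{3/4})$. ∎
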